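\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\liff}{\leftrightarrow}
\DeclareMathSymbol{?}{\mathopen}{operators}{"3F}

\begin{document}
\title{Answerhood: From Witnesses to Developments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ten Cate and Shan showed that, in the first order partition semantics with
constant domains, every answer to a question is equivalent to a development
of it: a formula assembled from rigid instances of the question and rigid
identity statements. Their proof rests on Craig's interpolation theorem. We
give a short direct proof that assumes only compactness and the
Tarski--Vaught test. It supplies the answer and its negation with separate
witnesses, tells the two apart by compactness, and then binds the witnesses
with alternating quantifiers. The proof covers contexts, free variables,
sets of questions, and languages without equality. Craig's theorem follows
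as a special case.
\end{abstract}

\section{Questions as Partitions}
\label{s:partition}

For Groenendijk and Stokhof \cite{gs,groenendijk}, to ask a question is to
sort the possible worlds into classes. The question ``Who is coming to the
party?'' ($?Px$) puts two worlds in the same class when they have the same
guests. A statement answers the question when its truth value is constant on
each class. Ten Cate and Shan \cite{tcs,stc} determined what such statements
look like, and our aim is to prove their theorem more simply. We begin by
recalling their setting.

We work in a first order language with $\top$, $\bot$ and, until
Sect.\,\ref{s:noequality}, equality~($\approx$). Some of the function
symbols, which include the constants, are designated as \emph{rigid}. A
\emph{model} is a family of first order structures, called \emph{worlds},
that share one nonempty domain and one interpretation of the rigid symbols.
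Any formula~$\phi$ gives a \emph{question}~$?\phi$. Two worlds are
\emph{equivalent for}~$?\phi$ if $\phi$ has the same truth value in both
under every assignment.

Let $\chi$ be a sentence, thought of as the common ground. We write
$?\phi\models_\chi ?\psi$ if, in every model whose worlds all
satisfy~$\chi$, worlds equivalent for~$?\phi$ are equivalent for~$?\psi$. A
sentence~$\psi$ is an \emph{answer} to~$?\phi$ if $?\phi\models_\top ?\psi$.
Since a model may have just two worlds, $?\phi\models_\chi ?\psi$ implies
the following.
\begin{equation}
\label{e:two}
\parbox{.84\textwidth}{If two structures satisfy~$\chi$, have the same
domain and the same rigid functions, and are equivalent for~$?\phi$, then
they are equivalent for~$?\psi$.}
\end{equation}

Between ordinary formulas, $\models$ is classical consequence: every pair
$(A,g)$ of a structure and an assignment that satisfies the premises
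satisfies the conclusion. Substitution renames bound variables where needed
to avoid capture. We use two textbook facts \cite{ck,tv}.
\begin{description}
\item[Compactness] If a set of formulas entails a formula, then so does some
finite subset.
\item[Tarski--Vaught test] Let $X$ be a nonempty subset of a structure~$A$.
Suppose that whenever $A\models\exists x\,\beta(x,\vec a)$ with $\vec a$
in~$X$, we have $A\models\beta(b,\vec a)$ for some $b\in X$. Then $X$ is the
domain of a substructure that satisfies the same formulas as~$A$ under all
assignments into~$X$.
\end{description}
(In the test, closure under a function~$f$ comes from the formula
$x\approx f(\vec a)$, and the rest is an induction on formulas.)

\section{A Direct Proof of the Characterization}
\label{s:syntactic}

The syntactic side of the theorem is the following notion from~\cite{tcs}.

\begin{definition}[Development]
A term is \emph{rigid} if all its function symbols are rigid. A \emph{rigid
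instance} of~$\phi$ results from substituting rigid terms for free variables
of~$\phi$. The \emph{developments} of~$\phi$ are the formulas obtained by
boolean connectives and quantifiers from rigid instances of~$\phi$,
identities between rigid terms, $\top$, and~$\bot$.\footnote{In \cite{tcs},
$\top$ and $\bot$ occur only on their own. This makes no difference, since
inner occurrences can be simplified away.}
\end{definition}
Thus, if $j$ is rigid, ``John and nobody else is coming''
($\forall x(Px\liff x\approx j)$) is a development of~$Px$.

Worlds that are equivalent for~$?\phi$ agree, under every assignment, on
rigid instances of~$\phi$ and on identities between rigid terms. By
induction they agree on all developments. The substance of the
characterization is the converse, which is Theorem~3 of~\cite{tcs}.

\begin{theorem}
\label{thm:main}
Suppose $?\phi\models_\chi ?\psi$, and let $\vec y$ be the free variables
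of~$\psi$. Then $\phi$ has a development~$\vartheta$, with free variables
among~$\vec y$, such that $\chi\models\forall\vec y\,(\psi\liff\vartheta)$.
\end{theorem}

The obstacle is that \eqref{e:two} compares only structures with the same
domain, whereas compactness produces structures with unrelated domains. If
every element is the value of a variable, however, the variables tell us how
to match the domains. Henkin's witness axioms let us assume this. We give
$\psi$ and $\neg\psi$ different witnesses, so that afterwards one kind can
be bound by~$\exists$ and the other by~$\forall$.

\begin{proof}
Symbols that occur in none of $\phi,\chi,\psi$ can be dropped without
affecting~\eqref{e:two}, so assume the language is countable. List all
existential formulas as $\exists x_1\alpha_1$, $\exists x_2\alpha_2$,~\dots.
Choose distinct variables $u_1,v_1,u_2,v_2,\ldots$ such that $u_n$ and~$v_n$
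occur neither in~$\psi$ nor in the first $n$ formulas of the list. Let
$H_n(z)$ be the formula $(\exists x_n\alpha_n)\to\alpha_n(z)$, where
$\alpha_n(z)$ is $\alpha_n$ with $z$ substituted for~$x_n$. For $n\geq0$, put
\begin{align*}
\Gamma_n &= \{\chi,\ \psi,\ H_1(u_1),\ldots,H_n(u_n)\}\enspace, &
\Gamma &= \textstyle\bigcup_n\Gamma_n\enspace,\\
\Delta_n &= \{\chi,\ \neg\psi,\ H_1(v_1),\ldots,H_n(v_n)\}\enspace, &
\Delta &= \textstyle\bigcup_n\Delta_n\enspace.
\end{align*}
Say that $\theta$ \emph{separates} one set of formulas from another if the
first entails~$\theta$ and the second entails~$\neg\theta$.

\medskip\noindent
\emph{Step 1. If $A,g\models\Gamma$ and $B,h\models\Delta$, then $(A,g)$ and
$(B,h)$ disagree on some development.}

Suppose they agree on all developments. The range of~$g$ passes the
Tarski--Vaught test: an existential statement with parameters from this
range is some $\exists x_n\alpha_n$ evaluated under~$g$, and if it is true
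then $g(u_n)$ is a witness. Passing to a substructure, we may therefore
assume that $g$ is onto~$A$, and likewise that $h$ is onto~$B$.

Agreement on identities between variables makes $g(x)\mapsto h(x)$ a
well-defined bijection. So we may assume that $A$ and $B$ have the same
domain and that $g=h$. Every tuple of elements is $g(\vec z)$ for some
variables~$\vec z$. Hence agreement on the formulas $f(\vec z)\approx x$,
for rigid~$f$, says that $A$ and $B$ have the same rigid functions.
Agreement on the instances $\phi(\vec z)$ says that they are equivalent
for~$?\phi$. Both satisfy~$\chi$, yet under~$g$ the formula~$\psi$ is true
in~$A$ and false in~$B$. This contradicts~\eqref{e:two}.

\medskip\noindent
\emph{Step 2. For some $n$, a development separates $\Gamma_n$
from~$\Delta_n$.}

Let $\Theta$ be the set of developments entailed by~$\Gamma$. Suppose that
$B,h\models\Delta\cup\Theta$, and let $\Xi$ be the set of developments true
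in $(B,h)$. Any pair satisfying~$\Xi$ agrees with $(B,h)$ on all
developments, so $\Gamma\cup\Xi$ is unsatisfiable by Step~1. As $\Xi$ is
closed under conjunction, compactness gives $\Gamma\models\neg\xi$ for some
$\xi\in\Xi$. But then $\neg\xi\in\Theta$, so $(B,h)$ satisfies both $\xi$
and~$\neg\xi$.

Thus $\Delta\cup\Theta$ is unsatisfiable. As $\Theta$ is closed under
conjunction, compactness gives $\theta\in\Theta$ and $n$ such that
$\Gamma_n\models\theta$ and $\Delta_n\models\neg\theta$.

\medskip\noindent
\emph{Step 3. If $n\geq1$ and $\theta$ separates $\Gamma_n$ from~$\Delta_n$,
then $\exists u_n\forall v_n\theta$ separates $\Gamma_{n-1}$
from~$\Delta_{n-1}$.}

Neither $u_n$ nor $v_n$ is free in $\Gamma_{n-1}$, $\Delta_{n-1}$, or
$\exists x_n\alpha_n$. Where $\Gamma_{n-1}$ holds, we can choose a value
for~$u_n$ that makes $H_n(u_n)$ true. Then, for every value of~$v_n$, all of
$\Gamma_n$ holds, and so does~$\theta$. Where $\Delta_{n-1}$ holds, for every
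value of~$u_n$ we can choose a value for~$v_n$ that makes $H_n(v_n)$ true.
Then $\Delta_n$ holds, so $\theta$ fails.

\medskip
Applying Step~3 repeatedly to the formula from Step~2, we find that the
development
\begin{equation}
\vartheta \;=\; \exists u_1\forall v_1\cdots\exists u_n\forall v_n\,\theta
\end{equation}
separates $\{\chi,\psi\}$ from $\{\chi,\neg\psi\}$. That is,
$\chi\models\psi\liff\vartheta$. Any free variables of~$\vartheta$
outside~$\vec y$ are free in neither $\chi$ nor~$\psi$, so we can bind them
universally in~$\vartheta$ and keep this equivalence.\qed
\end{proof}

Taking $\chi=\top$ and recalling the easy direction, we obtain the
characterization of answerhood.

\begin{corollary}
The answers to~$?\phi$ are exactly the sentences equivalent to developments
of~$\phi$.
\end{corollary}

\begin{example}
Suppose it is common ground that inviting someone to the party and calling
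them come to the same thing ($\chi=\forall x\forall y(Ixy\liff Cxy)$). The
question is ``Who called whom?'' ($?Cxy$), and the reply is ``Someone
invited everyone'' ($\psi=\exists x\forall y\,Ixy$). Let the list begin with
$\exists x\forall y\,Ixy$ and $\exists y\,\neg Iu_1y$. Then $\Gamma_2$
entails $\forall y\,Iu_1y$, while $\Delta_2$ entails $\neg Iu_1v_2$. So
$Cu_1v_2$ separates them, and Step~3 yields
$\exists u_1\forall v_1\exists u_2\forall v_2\,Cu_1v_2$: someone called
everyone.
\end{example}

\subsection{Doing without Equality}
\label{s:noequality}

Ten Cate and Shan also state their result for languages without equality.
Here we can no longer identify the two domains, but we can replace both by
the set of rigid terms.

\begin{theorem}
\label{thm:noequality}
If $\phi$, $\chi$ and $\psi$ in Theorem~\ref{thm:main} contain no equality
sign, then $\vartheta$ can be chosen to contain none.
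\end{theorem}

\begin{proof}
Repeat the proof, counting only equality-free formulas as developments. We
still allow equality in the~$\alpha_n$, since these do not end up
in~$\vartheta$. Only the second paragraph of the proof of Step~1 needs to
change.

So let $g$ and $h$ be onto. Let $T$ be the set of rigid terms, and let
$\bar g(t)$ be the value of~$t\in T$ in $(A,g)$. Define a structure~$A'$
on~$T$ as follows. A predicate holds of~$\vec t$ if it holds
of~$\bar g(\vec t)$ in~$A$. A rigid~$f$ sends $\vec t$ to the
term~$f(\vec t)$. A non-rigid~$f$ sends $\vec t$ to any variable~$z$ with
$g(z)=f^A(\bar g(\vec t))$. The map $\bar g\colon A'\to A$ is onto, commutes
with all functions, and preserves and reflects all predicates. Hence, for
every equality-free~$\beta$ and every assignment~$k$ into~$T$,
\begin{equation}
A',k\models\beta \quad\text{iff}\quad
A,\bar g\circ k\models\beta \quad\text{iff}\quad
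A,g\models\beta^k\enspace,
\end{equation}
where $\beta^k$ results from substituting $k(x)$ for each free variable~$x$.
The first equivalence is an induction on~$\beta$, and the second is the
usual property of substitution.

Define $B'$ from $(B,h)$ in the same way. Then $A'$ and $B'$ satisfy~$\chi$
and have the same domain and rigid functions. They are equivalent
for~$?\phi$, because every $\phi^k$ is a development. But under the
assignment $k(x)=x$, the formula~$\psi$ is true in~$A'$ and false in~$B'$,
contradicting~\eqref{e:two}.\qed
\end{proof}

\subsection{Sets of Questions}
\label{s:multiple}

Let $\Phi$ be a set of formulas. Worlds are equivalent for~$?\Phi$ if they
are equivalent for~$?\phi$ for each $\phi\in\Phi$, and developments
of~$\Phi$ may use rigid instances of any member of~$\Phi$.
Theorems~\ref{thm:main} and~\ref{thm:noequality} hold with $\Phi$ in place
of~$\phi$. If $\Phi$ is countable, the proofs are the same, with the
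observation about instances of~$\phi$ in Step~1 made for each
$\phi\in\Phi$.

If the language has uncountable size~$\kappa$, take $\kappa$ variables, and
index the list and the witnesses by the ordinals below~$\kappa$. Fewer than
$\kappa$ variables are excluded at each choice of witnesses. Step~2 leaves
finitely many indices, and Step~3 removes them from the largest down.

\section{Answerhood and Interpolation}
\label{s:interpolation}

Theorem~\ref{thm:main} is a form of Beth's definability theorem \cite{beth}
in its projective version, a connection used in \cite{tcs07} and discussed
in~\cite{benthem}. The proof in \cite{tcs} translates the entailment into a
doubled signature, reduces to an atomic question, replaces free variables by
constants, applies Craig's theorem \cite{craig}, and undoes these changes.
None of this was needed above. We now show that our proof includes the work
of Craig's theorem, and compare it with the known ways of doing that work.

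\subsection{Craig's Theorem as a Special Case}

Projective definability is known to be equivalent to interpolation (see
\cite{vaananen}). In the present terms the deduction runs as follows.

\begin{corollary}
If $\alpha\models\beta$ for first order sentences $\alpha$ and~$\beta$, then
$\alpha\models\vartheta$ and $\vartheta\models\beta$ for some
sentence~$\vartheta$ whose non-logical symbols occur in both.
\end{corollary}

\begin{proof}
Let the rigid symbols be the shared function symbols, and let $\Phi$ consist
of an atom~$P\vec x$, with distinct variables, for each shared
predicate~$P$. Take a new nullary predicate~$p$, and let $\chi$ be
$(p\to\alpha)\land(\neg p\to\neg\beta)$. Suppose two worlds
satisfying~$\chi$ are equivalent for~$?\Phi$ but differ on~$p$. Then one
satisfies~$\alpha$, the other satisfies~$\neg\beta$, and they interpret the
shared symbols alike. They therefore merge into a structure satisfying
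$\alpha\land\neg\beta$, which is impossible.

So $?\Phi\models_\chi ?p$, and $\chi\models p\liff\vartheta$ for some closed
development~$\vartheta$ of~$\Phi$. Making $p$ true in a structure
satisfying~$\alpha$ shows that $\alpha\models\vartheta$. Making $p$ false in
a structure satisfying~$\neg\beta$ shows that
$\neg\beta\models\neg\vartheta$.\qed
\end{proof}

\subsection{Earlier Proofs}

Each of our ingredients is classical, and we claim only their arrangement.
Writing down all witness axioms in advance is familiar from Henkin's
completeness proof \cite{henkin49} as simplified by Hasenjaeger
\cite{hasenjaeger}. Step~2 is the usual compactness argument by which
interpolation is derived from Robinson's joint consistency theorem.

The closest earlier argument is Henkin's proof of interpolation
\cite{henkin63}, in the form given by Chang and Keisler \cite{ck}. It grows
two theories by an interleaved recursion that decides every sentence, adds
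witnesses, and maintains inseparability at each stage. It then shows that
the two limits and their intersection are maximal consistent, and finally
matches the two models through their witnesses. Our Step~1 corresponds to
that final matching, and Step~3 to the check that witnesses preserve
inseparability. The recursion and the maximality arguments are gone. Since
the two sides have separate witnesses and the axioms~$H_n$ are conditional,
$\Gamma$ and $\Delta$ can be written down outright, and Step~2 does the
rest.

Putting a quantifier prefix in front of a separating formula goes back to
Craig \cite{craig}. It is the method of Kreisel and Krivine \cite{kk} and of
the two-stage algorithms surveyed by Wernhard \cite{wernhard}. Those proofs
pass through Skolemization and Herbrand's theorem, recover the prefix from
the nesting of terms, and treat equality separately. Our prefix is fixed
from the start, and $\phi$, $\chi$ and $\psi$ are never put in a normal form.
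A fixed alternating prefix whose variables exhaust a countable structure is
also the idea behind the game sentences of Svenonius \cite{svenonius} and
Vaught \cite{vaught}. We need neither infinitary sentences nor a theorem
about their finite approximations.

The other standard proofs first develop a tool that we can do without.
Robinson's method \cite{robinson} uses alternating elementary chains. The
proof that V\"a\"an\"anen \cite{vaananen} singles out as probably the
quickest depends on the existence and uniqueness of saturated models, and
hence on extra set-theoretic assumptions or on a substitute such as special
or recursively saturated models. Lindstr\"om's proof, also presented in
\cite{vaananen}, uses Ehrenfeucht--Fra\"\i ss\'e games. The tableau proof
\cite{tcc} needs a complete cut-free calculus and a case for each of its
rules. In return, it computes the interpolant from a given derivation, which
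our argument does not do.

\section{Conclusion}

We have proved ten Cate and Shan's characterization of answerhood, with its
extensions to equality-free languages and to sets of questions, from
compactness and the Tarski--Vaught test. The proof also shows why the
definition of development is the right one. Instances and identities are
what it takes to lay two worlds over one domain (Step~1), boolean
connectives are what compactness needs (Step~2), and quantifiers remove the
witnesses (Step~3).

Two matters from \cite{tcs} lie outside this paper.
\begin{description}
\item[Logical] We have kept to constant domains, as the original theorem
does, and have not addressed answerhood over varying domains.
\item[Computational] The question answering algorithms of \cite{tcs} can
take their characterization of answers from Theorem~\ref{thm:main}, but we
have not reexamined the algorithms themselves.
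\end{description}

\begin{thebibliography}{99}

\bibitem{benthem}
van Benthem, J.: Definability and interpolation in philosophy.
arXiv:2602.07907 (2026)

\bibitem{beth}
Beth, E.W.: On Padoa's method in the theory of definition. Indagationes
Mathematicae 15 (1953) 330--339

\bibitem{tcc}
ten Cate, B., Comer, J.: Interpolation in first-order logic.
arXiv:2510.03822 (2025)

\bibitem{tcs}
ten Cate, B., Shan, C.-c.: Question answering: From partitions to Prolog.
In: Proceedings of TABLEAUX 2002. Lecture Notes in Computer Science,
Springer (2002)

\bibitem{tcs07}
ten Cate, B., Shan, C.-c.: Axiomatizing Groenendijk's logic of
interrogation. In Aloni, M., Butler, A., Dekker, P., eds.: Questions in
Dynamic Semantics. Elsevier (2007) 63--82

\bibitem{ck}
Chang, C.C., Keisler, H.J.: Model Theory. 3rd edn. North-Holland (1990)

\bibitem{craig}
Craig, W.: Linear reasoning. A new form of the Herbrand--Gentzen theorem.
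Journal of Symbolic Logic 22 (1957) 250--268

\bibitem{groenendijk}
Groenendijk, J.: The logic of interrogation: Classical version. In:
Semantics and Linguistic Theory IX (1999) 109--126

\bibitem{gs}
Groenendijk, J., Stokhof, M.: Studies on the Semantics of Questions and the
Pragmatics of Answers. PhD thesis, Universiteit van Amsterdam (1984)

\bibitem{hasenjaeger}
Hasenjaeger, G.: Eine Bemerkung zu Henkin's Beweis f\"ur die
Vollst\"andigkeit des Pr\"adikatenkalk\"uls der ersten Stufe. Journal of
Symbolic Logic 18 (1953) 42--48

\bibitem{henkin49}
Henkin, L.: The completeness of the first-order functional calculus. Journal
of Symbolic Logic 14 (1949) 159--166

\bibitem{henkin63}
Henkin, L.: An extension of the Craig--Lyndon interpolation theorem. Journal
of Symbolic Logic 28 (1963) 201--216

\bibitem{kk}
Kreisel, G., Krivine, J.-L.: Elements of Mathematical Logic (Model Theory).
North-Holland (1967)

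\bibitem{robinson}
Robinson, A.: A result on consistency and its application to the theory of
definition. Indagationes Mathematicae 18 (1956) 47--58

\bibitem{stc}
Shan, C.-c., ten Cate, B.: The partition semantics of questions,
syntactically. arXiv:cs/0209008 (2002)

\bibitem{svenonius}
Svenonius, L.: On the denumerable models of theories with extra predicates.
In: The Theory of Models. North-Holland (1965) 376--389

\bibitem{tv}
Tarski, A., Vaught, R.L.: Arithmetical extensions of relational systems.
Compositio Mathematica 13 (1957) 81--102

\bibitem{vaananen}
V\"a\"an\"anen, J.: Interpolation in model theory. arXiv:2507.19097 (2025)

\bibitem{vaught}
Vaught, R.L.: Descriptive set theory in $L_{\omega_1\omega}$. In: Cambridge
Summer School in Mathematical Logic. Lecture Notes in Mathematics 337,
Springer (1973) 574--598

\bibitem{wernhard}
Wernhard, C.: Interpolation with automated first-order reasoning. In: Theory
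and Applications of Craig Interpolation. Ubiquity Press (2026) 415--459

\end{thebibliography}

\end{document}
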